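# A short convergence proof for an Augmented Lagrangian algorithm with adaptive tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract** Martínez and Prudente studied a safeguarded Augmented Lagrangian algorithm, for continuously differentiable problems on a bounded box, whose subproblem tolerances depend on infeasibility and complementarity. Their main theorem concerns runs with infinitely many outer iterations. Every limit point is stationary for the sum of squared infeasibilities. Feasible limit points satisfy approximate KKT conditions, and they are KKT points if the penalty parameters are bounded or one of the constraint qualifications CPLD, RCPLD, CRSC, CPG holds. We give a self-contained proof of the whole theorem from two elementary lemmas. The first is a single estimate that serves feasible and infeasible limits alike. The second treats the four constraint qualifications together.

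**Keywords** Augmented Lagrangians · Nonlinear programming · Infeasibility · Constraint qualifications

## 1 Introduction

A nonlinear programming method may approach a point that violates the constraints, and solving its subproblems accurately is then wasted effort. For this reason, Martínez and Prudente [13] modified the Augmented Lagrangian method of [1] so that high accuracy is requested only near feasibility. Their main result [13, Theorem 3.1] says that the convergence properties of the method survive this change.

The proof in [13] rests on five lemmas and uses the stopping test in two different ways. For feasible limits, the test is converted into a bound $\sqrt{\varepsilon_k}$ on a projected gradient, valid when the tolerance $\varepsilon_k$ is less than 1. For infeasible limits, a separate argument follows the signs of the partial derivatives. The hardest assertion, that the Karush-Kuhn-Tucker (KKT) conditions hold under weak constraint qualifications, is imported from [1, 5, 6].

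The standard later treatment of this family of methods is [9, Chapters 4 and 6]. A concise recent one, which omits the bounds, is [8, Section 3]. These analyses establish stationarity of the infeasibility and the approximate KKT conditions of [2] in separate theorems. To recover the full result of [13] along these lines, one must also translate its stopping test and pass from approximate to exact KKT conditions. The latter step is supplied by the implications

$$\text{CPLD}\Rightarrow\text{RCPLD}\Rightarrow\text{CRSC}\Rightarrow\text{CPG}\Rightarrow\text{cone continuity}$$

of [5–7]. Another line of work [3, 4, 12] proves that the multipliers are bounded, under hypotheses of quasinormality or error bound type. Those hypotheses would in turn have to be related to the ones in [13].

In this paper we measure the gradient of the Augmented Lagrangian against one fixed cone, the normal cone of the box *at the limit point*. The stopping test places the negative gradient within $O(\varepsilon_k)$ of this cone, whether or not $\varepsilon_k$ is small. All four assertions of the theorem follow by taking limits in this estimate. For the constraint qualifications, one short argument with a basis and a minimal representation replaces the chain of implications above. No result from the literature is used as a premise.

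Most of the individual devices are known. Division by the penalty parameter appears in [1, 13] and, with normal cones at the iterates, in [11]. Freezing the active set at the limit underlies [2, 7]. Our argument for inactive multipliers is that of [10, Lemma 3.1]. Lemma 2.2 combines the Carathéodory reduction of [1, 5] with the choice of basis and the normalization used in [6]. The contribution is the shorter complete proof obtained by organizing these devices around Lemma 2.1.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and $P$ for the Euclidean projection onto the box $\Omega$. Minima, inequalities and the positive part $v_+$ of vectors are understood componentwise.

## 2 Algorithm

Let $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be continuously differentiable, and let $\Omega=\{x\in\mathbb R^n\mid a\le x\le b\}$ be a bounded box. We study the problem

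$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega. \tag{1}$$

Its infeasibility measure and its Augmented Lagrangian are

$$\Phi(x)=\|h(x)\|^2+\|g(x)_+\|^2,$$

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\right).$$

The following is the algorithm of [13]. Its tolerances $\varepsilon_k\ge0$ will be specified in Section 3.

**Algorithm 2.1** Fix $\lambda_{\min}<\lambda_{\max}$, $\mu_{\max}>0$, $\gamma>1$, $\tau\in(0,1)$ and $\rho_1>0$. For $k=1,2,\dots$, perform these steps.

**Step 1.** Choose $\bar\lambda^k\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^k\in[0,\mu_{\max}]^p$.

**Step 2.** Find $x^k\in\Omega$ such that $d^k=\nabla_x L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)$ satisfies, for $i=1,\dots,n$,

$$\begin{aligned}|d_i^k|\min\{1,x_i^k-a_i\}&\le\varepsilon_k&&\text{if } d_i^k>0,\\ |d_i^k|\min\{1,b_i-x_i^k\}&\le\varepsilon_k&&\text{if } d_i^k<0.\end{aligned} \tag{2}$$

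**Step 3.** Put $V^k=\min\{-g(x^k),\bar\mu^k/\rho_k\}$. Keep $\rho_{k+1}=\rho_k$ if $k=1$ or

$$\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}\le\tau\max\{\|h(x^{k-1})\|_\infty,\|V^{k-1}\|_\infty\}, \tag{3}$$

and take $\rho_{k+1}=\gamma\rho_k$ otherwise.

With $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$ and $\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+$, differentiation gives

$$d^k=\nabla f(x^k)+\sum_{i=1}^m\lambda_i^{k+1}\nabla h_i(x^k)+\sum_{i=1}^p\mu_i^{k+1}\nabla g_i(x^k). \tag{4}$$

The normal cone of $\Omega$ at a point $x^*\in\Omega$ is the closed cone

$$N=\{\nu\in\mathbb R^n\mid \nu_i\ge0\text{ if }x_i^*>a_i,\ \ \nu_i\le0\text{ if }x_i^*<b_i\}.$$

It consists of the nonnegative combinations of the gradients of the bounds that are active at $x^*$, and $P(x^*+\nu)=x^*$ for all $\nu\in N$. The point $x^*$ is *stationary* for the minimization of $\Phi$ on $\Omega$ if $-\nabla\Phi(x^*)\in N$.

**Lemma 2.1** *Assume that $x^k\in\Omega$, $d^k\in\mathbb R^n$ and $\varepsilon_k\ge0$ satisfy* (2), *and that $x^k\to x^*$. Then there exist $\nu^k\in N$ and $M>0$ such that, for all large $k$,*

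$$\|d^k+\nu^k\|\le M\varepsilon_k. \tag{5}$$

*Proof* Choose $\sigma\in(0,1)$ smaller than every positive number among the $x_i^*-a_i$ and $b_i-x_i^*$. Put $\nu_i^k=-d_i^k$ if the definition of $N$ allows this value, and $\nu_i^k=0$ otherwise. In the latter case, either $d_i^k>0$ and $x_i^*>a_i$, or $d_i^k<0$ and $x_i^*<b_i$. For large $k$, the corresponding minimum in (2) exceeds $\sigma$, so $|d_i^k|\le\varepsilon_k/\sigma$. Take $M=\sqrt n/\sigma$. □

It matters that $N$ is taken at the limit. An interior iterate has normal cone $\{0\}$, yet (2) allows it an arbitrarily large gradient if it is close enough to a bound.

We now state the constraint qualifications. Let $x^*$ be feasible, and denote by $c_i$ the components of $h(x)$, $g(x)$, $a-x$ and $x-b$. Let $E$ index the equalities, and let $A$ index the inequalities that are active at $x^*$, bounds included. For disjoint index sets $I$ and $J$, put

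$$C(I,J;x)=\Big\{\sum_{i\in I\cup J}y_i\nabla c_i(x)\ \Big|\ y_j\ge0\text{ for }j\in J\Big\},\qquad C(x)=C(E,A;x).$$

Thus $x^*$ is a KKT point of (1) exactly when $-\nabla f(x^*)\in C(x^*)$.

The pair $(I,J)$ is *positively dependent* if $0$ has a representation in $C(I,J;x^*)$ with $y\ne0$, and *positively independent* otherwise. When we speak of the rank, a basis or the linear dependence of an index set at $x$, we refer to the corresponding gradients $\nabla c_i(x)$.

- **CPLD** (constant positive linear dependence [14]). If $I\subseteq E$, $J\subseteq A$ and $(I,J)$ is positively dependent, then $I\cup J$ is linearly dependent at all $x$ near $x^*$.
- **RCPLD** (relaxed CPLD [5]). The set $E$ has constant rank near $x^*$, and the preceding requirement holds for one basis $I$ of $E$ at $x^*$ and all $J\subseteq A$.
- **CRSC** (constant rank of the subspace component [6]). The set $E_0=\{i\in E\cup A\mid-\nabla c_i(x^*)\in C(x^*)\}$, which contains $E$, has constant rank near $x^*$.
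- **CPG** (constant positive generator [6]). Some positively independent pair $(I,J)$ satisfies $C(I,J;x^*)=C(x^*)$ and $C(I,J;x)\supseteq C(x)$ for all $x$ near $x^*$.

**Lemma 2.2** *Assume that one of these four conditions holds at the feasible point $x^*$. If $x^k\to x^*$, $w^k\in C(x^k)$ and $w^k\to w$, then $w\in C(x^*)$.*

*Proof* It suffices to find a positively independent pair $(I,J)$ such that

$$C(I,J;x^*)\subseteq C(x^*)\quad\text{and}\quad w^k\in C(I,J;x^k)\text{ for infinitely many }k. \tag{6}$$

Indeed, let $y^k$ be the coefficient vectors of these $w^k$. If $\|y^k\|\to\infty$ along a subsequence, a limit point of $y^k/\|y^k\|$ along it makes $(I,J)$ positively dependent. Hence $\{y^k\}$ is bounded, and any of its limit points represents $w$ in $C(I,J;x^*)$.

Under CPG such a pair is given. In the other cases, put $S=E$ (CPLD, RCPLD) or $S=E_0$ (CRSC). Let $I$ be a basis of $S$ at $x^*$, namely the one in the definition if RCPLD is assumed. Near $x^*$, the set $I$ stays linearly independent and remains a basis of $S$. This follows from constant rank or, under CPLD, from the positive dependence of $(I\cup\{i\},\emptyset)$ for each $i\in S\setminus I$. Therefore $w^k\in C(I,A\setminus S;x^k)$ for large $k$.

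For each large $k$, take a minimal $J\subseteq A\setminus S$ with $w^k\in C(I,J;x^k)$. Then $I\cup J$ is linearly independent at $x^k$. Otherwise, a dependence relation would involve $J$, and adding a suitable multiple of it to the representation of $w^k$ would cancel one coefficient in $J$ while keeping all those in $J$ nonnegative. Fix a set $J$ that occurs for infinitely many $k$. Since $\pm\nabla c_i(x^*)\in C(x^*)$ for $i\in I$, the pair $(I,J)$ satisfies (6).

Suppose that this pair is positively dependent. Under CPLD or RCPLD, this contradicts the linear independence just proved. Under CRSC, the dependence has a coefficient $y_j>0$ with $j\in J$, because $I$ is linearly independent at $x^*$. Dividing by $y_j$ gives $-\nabla c_j(x^*)\in C(I,J;x^*)\subseteq C(x^*)$, which contradicts $j\notin E_0$. □

## 3 Convergence with the adaptive stopping criterion

Let $\varphi:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing, with $\varphi(0)=0$. The tolerances proposed in [13] are

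$$\varepsilon_k=\varphi(\delta_k),\qquad \delta_k=\|h(x^k)\|+\|V^k\|. \tag{7}$$

The next statement is [13, Theorem 3.1], with its constraint qualifications listed explicitly.

**Theorem 3.1** *Assume that Algorithm* 2.1, *with the tolerances* (7), *produces infinitely many iterates, and let $x^*=\lim_{k\in K}x^k$ for an infinite set $K$ of indices. Then:*

(a) *The point $x^*$ is stationary for the minimization of $\Phi$ on $\Omega$.*

(b) *If $\{\rho_k\}$ is bounded, $x^*$ is a feasible KKT point of* (1).

(c) *If $x^*$ is feasible and satisfies CPLD, RCPLD, CRSC or CPG, it is a KKT point of* (1).

(d) *If $x^*$ is feasible, then, with no constraint qualification,*

$$\lim_{k\in K}\Big\|P\Big(x^k-\Big[\nabla f(x^k)+\sum_{i=1}^m\lambda_i^{k+1}\nabla h_i(x^k)+\sum_{g_i(x^*)=0}\mu_i^{k+1}\nabla g_i(x^k)\Big]\Big)-x^k\Big\|=0.$$

*Proof* Limits are taken along $K$, and $\nu^k\in N$ is given by Lemma 2.1.

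If $\{\rho_k\}$ is bounded, (3) holds at all but finitely many iterations. Then $\delta_k\to0$, and $x^*$ is feasible because $g(x^k)\le-V^k$. Otherwise $\rho_k\to\infty$, so $\bar\mu^k/\rho_k\to0$ and $\delta_k\to\|h(x^*)\|+\|g(x^*)_+\|$. Hence $\varepsilon_k$ always has a finite limit, $\rho_k\to\infty$ if $x^*$ is infeasible, and $\delta_k\to0$ if $x^*$ is feasible.

*Suppose that $x^*$ is infeasible.* Only (a) has to be proved. Dividing (4) and (5) by $\rho_k$, we obtain

$$\lim\frac{\nu^k}{\rho_k}=-\lim\frac{d^k}{\rho_k}=-\sum_{i=1}^mh_i(x^*)\nabla h_i(x^*)-\sum_{i=1}^pg_i(x^*)_+\nabla g_i(x^*)=-\frac12\nabla\Phi(x^*).$$

Since $N$ is a closed cone, (a) follows.

*Suppose that $x^*$ is feasible.* Then $x^*$ minimizes $\Phi$, which gives (a). Since $\delta_k\to0$, (5) and (7) yield $d^k+\nu^k\to0$.

If $g_i(x^*)<0$, then $V_i^k\to0$ forces $\bar\mu_i^k/\rho_k<-g_i(x^k)$, and so $\mu_i^{k+1}=0$, for large $k$. By (4), the bracket in (d) therefore equals $d^k$ for large $k$, and

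$$w^k:=\sum_{i=1}^m\lambda_i^{k+1}\nabla h_i(x^k)+\sum_{g_i(x^*)=0}\mu_i^{k+1}\nabla g_i(x^k)+\nu^k\ \longrightarrow\ -\nabla f(x^*). \tag{8}$$

If $\{\rho_k\}$ is bounded, so are $\lambda^{k+1}$ and $\mu^{k+1}$, and hence, by (8), so is $\nu^k$. Passing to a subsequence along which all three converge, we obtain (b) from (8).

Since $\nu^k\in N$ and the gradients of the bounds are constant, $w^k\in C(x^k)$. Thus (8) and Lemma 2.2 give (c).

Finally, $P$ is nonexpansive and $P(x^*+\nu^k)=x^*$, so

$$\|P(x^k-d^k)-x^*\|\le\|x^k-x^*\|+\|d^k+\nu^k\|\to0.$$

As $x^k\to x^*$, this proves (d). □

The tolerance (7) depends on the point being tested, so a subproblem solver might never meet it. The same proof covers this case, which is treated in [13, Theorem 3.2]. For fixed $k$ and $z\in\Omega$, let $R(z)$ be the least $\varepsilon_k\ge0$ for which (2) holds with $x^k=z$, and let $\delta(z)$ be the value of $\delta_k$ for $x^k=z$. We express the assumption that the solver approaches stationarity by requiring $R$ to tend to zero along its iterates.

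**Theorem 3.2** *Assume that $\varphi(t)>0$ for $t>0$. Suppose that, at some iteration $k$, the subproblem solver generates points $z^\ell\in\Omega$ with $R(z^\ell)\to0$, none of which satisfies* (2) *with the tolerance* (7). *Then every limit point of $\{z^\ell\}$ is a feasible KKT point of* (1).

*Proof* Rejection of $z^\ell$ means that $\varphi(\delta(z^\ell))<R(z^\ell)$, so $\delta(z^\ell)\to0$. Theorem 3.1(b) was deduced from three facts: $\delta_k\to0$, the test (2) holds with tolerances tending to zero, and $\rho_k,\bar\lambda^k,\bar\mu^k$ are bounded. All three hold for the sequence $\{z^\ell\}$, with tolerances $R(z^\ell)$ and constant parameters. □

## 4 Conclusions

The convergence theory of [13] follows from the estimate (5). Divided by the penalty parameter, it shows that infeasible limits are stationary for the infeasibility. At feasible limits its right-hand side tends to zero, and it yields the approximate KKT conditions with the multipliers of the bounds already in place.

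Compared with the earlier proofs, this removes the square-root bound on the projected gradient, the separate sign analysis for infeasible limits, and the recovery of bound multipliers from a projection. Lemma 2.2 removes the need for the implications among the four constraint qualifications. What remains uses only elementary linear algebra, compactness and the nonexpansiveness of the projection onto a box.
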